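# Which solutions of a decomposable three-dimensional assignment problem can be optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problem of minimizing $\sum_i a_i b_{\phi(i)}c_{\psi(i)}$ over all pairs of permutations, where $a,b,c$ are increasing sequences of $n$ positive numbers. We ask which of the $(n!)^2$ feasible solutions are optimal for at least one input. We show that they are exactly the solutions which are locally optimal under pairwise exchanges for at least one input. They also correspond to the ways in which $n$ points of the plane can be ordered along three fixed directions. Our main result is that their number is $n!\,(\lambda+o(1))^n$, where $\lambda=8.2369\ldots$ is given by an explicit equation. For every fixed $r\ge2$, testing only $r$ triples of a solution at a time leaves superexponentially more candidates.

*Keywords:* Three-dimensional assignment problems; Decomposable cost coefficients; Hyperplane arrangements; Asymptotic enumeration

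## 1. Introduction

The axial three-dimensional assignment problem asks for a cheapest *assignment*, that is, a set $M$ of $n$ triples from $[n]^3$ in which every index occurs once in each of the three positions. Burkard, Rudolf and Woeginger [5] studied the decomposable case, with cost
$$\sum_{(i,j,k)\in M}a_ib_jc_k,\qquad 0\le a_1\le\dots\le a_n,\quad 0\le b_1\le\dots\le b_n,\quad 0\le c_1\le\dots\le c_n .$$
They showed that one and the same assignment solves every maximization instance, whereas minimization is NP-hard. They also observed that the order of the data already excludes some solutions of the minimization problem. There is always an optimum all of whose triples satisfy
$$n+2\le i+j+k\le 2n+1. \tag{1}$$
Their Theorem 5.1 states this rule, and their Table 1 counts surviving solutions for $n\le5$.

How far can such a reduction go? Call an instance *strict* if its three sequences are positive and strictly increasing. Call an assignment *relevant* if it has minimum cost for some strict instance. We characterize the relevant assignments and determine their number $N(n)$ up to a subexponential factor.

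Rule (1) leaves $(n!)^2e^{-O(n)}$ assignments (see Remark 2). The exchange argument behind it shows more, namely that no triple of a relevant assignment is smaller than another one in all three positions. Assignments with this property correspond to intervals in the weak order on permutations. There are $n^{(3/2+o(1))n}$ of them by Boretsky et al. [3]; see also [8]. We shall prove that
$$N(n)=n!\,(\lambda+o(1))^n,\qquad \lambda=8.2369\ldots .$$
So, up to an exponential factor, the three-dimensional problem has only as many possible optima as the two-dimensional problem has feasible solutions.

The characterization leads to orderings of planar point sets along three directions. Asinowski [1] and Bremner et al. [4] studied which families of orderings are realizable by points or, dually, by lines. Once this connection is made, the estimate $N(n)=n!\,e^{\Theta(n)}$ follows from standard counts of regions in arrangements. Most of our work goes into the constant $\lambda$. To our knowledge it was not known for the geometric problem either.

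Section 2 contains the characterization and shows that (1) is sharp. In Section 3 we state the counting theorem and translate it into a problem on triples of permutations. Sections 4 and 5 prove the upper and the lower bound. Section 6 deals with tests that inspect a bounded number of triples. All logarithms are natural unless a base is shown.

## 2. Characterization of the relevant assignments

An assignment is *locally optimal* if its cost cannot be decreased by exchanging the first, the second or the third indices of two triples. These are the solutions that the heuristic LSH of [5] cannot improve. The same type of iteration is known in risk theory as the rearrangement algorithm [11].

**Theorem 2.1.** *For an assignment $M$ the following are equivalent.*

(i) *$M$ is relevant.*

(ii) *$M$ is locally optimal for some strict instance.*

(iii) *There are strictly increasing real sequences $x,y,z$ with $x_i+y_j+z_k=0$ for all $(i,j,k)\in M$.*

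(iv) *$M$ is the unique optimum of some strict instance.*

**Proof.** The implications (iv) ⇒ (i) ⇒ (ii) are clear.

Assume (ii). For $(i,j,k)\in M$ put
$$x_i=\tfrac13\log\frac{a_i^2}{b_jc_k},\qquad y_j=\tfrac13\log\frac{b_j^2}{a_ic_k},\qquad z_k=\tfrac13\log\frac{c_k^2}{a_ib_j}.$$
These three numbers add up to zero. Let $(i',j',k')\in M$ with $i<i'$. Then $a_i<a_{i'}$, and local optimality gives $b_jc_k\ge b_{j'}c_{k'}$. Hence $x_i<x_{i'}$. The same argument applies to $y$ and $z$, which proves (iii).

Assume (iii). Perturb $x$ and $y$ slightly, so that their $2n$ entries become linearly independent over $\mathbb Q$, and recompute $z$ from the equations. The sequences remain strictly increasing, and now $x_i+y_j+z_k=0$ holds only for the triples of $M$. Put $a_i=e^{x_i}$, $b_j=e^{y_j}$, $c_k=e^{z_k}$. In every assignment the $n$ cost terms have product $1$. By the arithmetic–geometric mean inequality the cost is at least $n$, with equality only if all terms equal $1$. Thus $M$ is the unique optimum. □

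The optimality of assignments with equal terms is well known, and it underlies the hardness proof in [5]. Theorem 2.1 says that every local optimum becomes such an assignment after an order-preserving change of the data.

**Corollary 2.2.** *The relevant assignments form the unique smallest set that contains an optimum of every sorted nonnegative instance. Relevance can be decided in polynomial time.*

**Proof.** Every sorted instance is a limit of strict ones, and some relevant assignment is optimal along a subsequence. By (iv), no relevant assignment can be omitted. After scaling all gaps to be at least $1$, condition (iii) is a linear program. □

**Corollary 2.3.** *A triple $(i,j,k)\in[n]^3$ belongs to a relevant assignment if and only if it satisfies (1).*

**Proof.** By (iii), each of the other $n-1$ triples of a relevant assignment is smaller than $(i,j,k)$ in exactly one or two positions. So $n-1\le i+j+k-3\le2(n-1)$, which is (1).

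Conversely, assume (1). Take an $(n-1)\times3$ matrix and enter $i-1$, $j-1$ and $k-1$ minus signs into its three columns, running cyclically through the rows. Fill the other places with plus signs. Every row receives one or two minus signs, so it is the sign pattern of an open sector of the plane $x+y+z=0$. Choose a generic point in this sector for each row, and add the origin. The rank triples of these $n$ points form an assignment that satisfies (iii) and contains $(i,j,k)$. □

**Remark 1.** The proof of Theorem 2.1 also applies to the costs $f(a_i+b_j+c_k)$, for any fixed strictly convex $f:\mathbb R\to\mathbb R$ and strictly increasing real sequences. One omits the logarithms and uses Jensen's inequality. The set of relevant assignments is therefore the same for all these objectives.

**Remark 2.** Although (1) is sharp for single triples, it removes few assignments. For $n=3q$, split $[n]$ into its low, middle and high third. The $(q!)^6=(n!)^2e^{-O(n)}$ assignments that use only the three cyclic shifts of the pattern (low, middle, high) all satisfy (1).

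## 3. The number of relevant assignments

Let
$$g(x)=-\log(1-x)-x=\sum_{j\ge2}\frac{x^j}{j}.$$
The quotient $xg'(x)/g(x)$ is the mean of the distribution with weights $x^j/j$, $j\ge2$. It increases strictly from $2$ to $\infty$ on $(0,1)$. Let $\zeta=0.6450\ldots$ be the point at which it equals $3$, so that
$$\zeta^2=3(1-\zeta)g(\zeta). \tag{2}$$

**Theorem 3.1.** *Let $\lambda=(3-2\zeta)^2/(1-\zeta)=8.2369\ldots$. Then, as $n\to\infty$,*
$$n!\,\lambda^n\exp\!\big(-O(n^{12/13}\log^2n)\big)\ \le\ N(n)\ \le\ 23(n+1)^2\,n!\,\lambda^n .$$

We shall use the constants and the function
$$\kappa=\frac{3g(\zeta)}{\zeta^3}=\frac1{\zeta(1-\zeta)},\qquad \mu=\frac{\zeta}{3-2\zeta}=0.377\ldots,$$
$$A(s)=(1+2s)\log(1+2s)+(1-s)\log(1-s)-s\log(3s).$$
Direct calculation gives
$$A'(s)=\log\frac{(1+2s)^2}{3s(1-s)},\qquad A'(\mu)=\log\kappa,\qquad A(1)=\log 9,$$
and
$$\mu\log\kappa+A(1)-A(\mu)=\log\frac9{(1-\mu)(1+2\mu)}=\log\lambda. \tag{3}$$

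Let $V=\{(u^1,u^2,u^3)\in(\mathbb R^n)^3:u^1+u^2+u^3=0\}$. Consider on $V$ the linear forms $u^d_p-u^d_q$, where $p<q$ and $d\in\{1,2,3\}$. Let $R(n)$ be the number of regions into which their kernels divide $V$. By Theorem 2.1, a region is the same as a relevant assignment together with a numbering of its triples. Hence
$$R(n)=n!\,N(n).$$
The function $R$ is nondecreasing, since a point can be added to any configuration.

A *system* is a triple $T=(\sigma_1,\sigma_2,\sigma_3)$ of permutations of a finite set of *points*. The cycles of $\sigma_d$ are called the *lines of direction $d$*, so every point lies on three lines. Deleting a point means removing it from its three cycles; empty cycles disappear. We write $T|X$ for the system left after deleting all points outside $X$.

Let $e_L$ be the unit vector belonging to the line $L$, and let $\rho_p$ be the sum of $e_L$ over the three lines through $p$. We call $T$ *independent* if the vectors $\rho_p$ are linearly independent over $\mathbb R$. We call it *regular* if, in addition, their span contains no vector $e_L-e_{L'}$, where $L\ne L'$ have the same direction. Both properties are preserved by deleting points.

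**Lemma 3.2.** *$R(n)$ is at least the number of regular systems on $[n]$, and at most the number of independent systems on $[n]$.*

**Proof.** Order the forms arbitrarily. A *broken circuit* is a minimal dependent set of forms with its smallest element removed. By the theorems of Zaslavsky and Whitney (see [12, Lectures 2 and 4]), $R(n)$ is the number of sets of forms that contain no broken circuit. All such sets are linearly independent. We also use the standard fact that a complete graph on $b$ vertices has exactly $(b-1)!$ spanning trees without a broken circuit, for every order of its edges.

View a set $S$ of forms as three graphs $S_1,S_2,S_3$ on $[n]$. Fix three partitions of $[n]$ and call their blocks lines. Let $\mathcal F$ be the family of all $S$ for which each $S_d$ is a forest, has the blocks of the $d$th partition as its components, and contains no broken circuit of the forms of direction $d$. Then $|\mathcal F|=\prod_L(|L|-1)!$. This is also the number of systems with the given lines.

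The span of $S_d$ consists of the forms $\langle\eta,u^d\rangle$ for which $\eta$ has sum zero on every line of direction $d$. A form $\sum_d\langle\eta^d,u^d\rangle$ vanishes on $V$ exactly when $\eta^1=\eta^2=\eta^3$. So $S\in\mathcal F$ is dependent exactly when some $\xi\ne0$ has sum zero on all lines, that is, when $\sum_p\xi_p\rho_p=0$. This proves the upper bound.

Now suppose that the systems with the given lines are regular, and let $S\in\mathcal F$. Assume that $S$ contains a broken circuit $C\setminus\{f\}$, with $f=u^d_p-u^d_q$. Then $f$ lies in the span of $S$. By the preceding paragraph there is a $\xi$ with $\sum_i\xi_i\rho_i=e_L-e_{L'}$, where $L$ and $L'$ are the lines of direction $d$ through $p$ and $q$. Regularity gives $L=L'$. Since $S$ is independent, $C\setminus\{f\}$ must be the path from $p$ to $q$ in $S_d$. This contradicts $S\in\mathcal F$. Hence all members of $\mathcal F$ are counted by $R(n)$. □

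## 4. The upper bound

We split an independent system into a part without fixed points and a sequence of binary trees. The first part is estimated as follows.

**Lemma 4.1.** *The number $K_m$ of independent systems on $[m]$ whose permutations have no fixed points is at most $e\,m!\,(m+1)!\,\kappa^m$.*

**Proof.** We have $K_0=1$ and $K_1=0$. Let $m\ge2$ and $\tau=m/(3g(\zeta))\ge1$. The sum of $\tau^{\text{number of cycles}}$ over all derangements of $[m]$ is
$$m!\,[x^m]e^{\tau g(x)}\le m!\,\zeta^{-m}e^{m/3}.$$
An independent system has at least $m$ lines. Therefore
$$K_m\le\tau^{-m}(m!)^3\zeta^{-3m}e^m=(m!)^3(e/m)^m\kappa^m .$$
Now use $m!\le e(m+1)(m/e)^m$. □

Let $T$ be an independent system on $[n]$. As long as some point is the only remaining point of one of its lines, delete it and declare it the *owner* of one such line. Let $K$ be the set that is left, and let $m=|K|$. Then $T|K$ is of the kind counted in Lemma 4.1.

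Draw an arc $p\to q$ whenever $p\ne q$ lies on the line owned by $q$. In that case $p$ was deleted before $q$, so this digraph is acyclic. We encode it by depth-first search, much as in the enumeration of compacted binary trees [7].

The search rebuilds $T$ from $T|K$. To *place* a point in direction $d$ means to insert it into the restriction of $\sigma_d$ to the points already placed in that direction. If there are $s$ such points, there are $s+1$ possible positions, one of them being a new fixed point. Initially the points of $K$ count as visited and are placed in all directions.

**Procedure VISIT$(p)$.**

1. Mark $p$ as visited.
2. For each of the two directions $d$ in which $p$ owns no line, in increasing order:
   - If the line of direction $d$ through $p$ has an unvisited owner $q$, make $q$ a child of $p$ and call VISIT$(q)$. Otherwise attach a leaf to $p$.
   - Place $p$ in direction $d$.
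3. Place $p$ in the direction of its own line.

We repeatedly call VISIT on the smallest unvisited point. This produces a sequence of binary trees whose internal nodes are the points outside $K$.

**Lemma 4.2.** *Suppose that $t$ points have been visited when a tree with $j$ internal nodes is started. Then the number of possibilities for this tree, including all its placements, is at most*
$$3\,C_j\,\frac{(n-t-1)!}{(n-t-j)!}\cdot\frac{(t+j+1)!}{t!}, \tag{4}$$
*where $C_j$ is the $j$th Catalan number.*

**Proof.** There are $C_j$ shapes. The root is prescribed, and there are three choices for the direction of its own line. For the other internal nodes this direction is determined by the shape. Their names can be chosen in $(n-t-1)!/(n-t-j)!$ ways.

We claim that an owner $q$ is the first point to be placed on its line. Another point $p$ is placed there only after $q$ has been visited. If VISIT$(q)$ were still running at that moment, there would be a directed path from $q$ to $p$, which together with the arc $p\to q$ would form a cycle. This proves the claim.

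Consequently, Step 3 always creates a fixed point. Moreover, when a call VISIT$(q)$ made by $p$ returns, $q$ is the only placed point on its line. The placement of $p$ is then forced. So choices occur only at the $j+1$ leaves.

A node is not placed in any direction until its left branch has been completed. In symmetric order, exactly $i-1$ internal nodes precede the $i$th leaf. At that leaf at most $t+i-1$ points have therefore been placed in any given direction, and there are at most $t+i$ positions. The product over $i=1,\dots,j+1$ is $(t+j+1)!/t!$. □

**Proof of the upper bound in Theorem 3.1.** Put $\theta_t=3(t+1)/(n-t)$ and $t'=t+j$. Then (4) equals
$$\theta_tC_j\cdot\frac{(n-t)!}{(n-t')!}\cdot\frac{(t'+1)!}{(t+1)!},$$
and the factorials telescope along the sequence of trees. Define
$$W_n=1,\qquad W_t=\theta_t\sum_{j=1}^{n-t}C_jW_{t+j}\quad(t<n).$$
Lemmas 3.2, 4.1 and 4.2 give
$$R(n)\le\sum_{m=0}^n\binom nmK_m\,(n-m)!\,\frac{(n+1)!}{(m+1)!}\,W_m\le e\,n!\,(n+1)!\sum_{m=0}^n\kappa^mW_m. \tag{5}$$

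Let $\gamma(s)=4$ for $0<s\le\frac14$, and $\gamma(s)=(1+2s)^2/(3s(1-s))$ for $\frac14\le s<1$. This function is nondecreasing. Put $\gamma_t=\gamma\big(\frac{t+1}{n+1}\big)$. Then $\gamma_t=4$ if $\theta_t\le1$, and $\gamma_t=(1+\theta_t)^2/\theta_t$ otherwise.

The Catalan series satisfies $\sum_{j\ge1}C_j\big(y/(1+y)^2\big)^j=y$ for $0\le y\le1$. With $y=\min(1,1/\theta_t)$ we obtain
$$\theta_t\sum_{j\ge1}C_j\gamma_t^{-j}\le1 .$$
Since $\gamma_t\gamma_{t+1}\cdots\gamma_{t+j-1}\ge\gamma_t^j$, downward induction shows that $W_t\le\gamma_t\gamma_{t+1}\cdots\gamma_{n-1}$. Hence, for every $m$,
$$\log(\kappa^mW_m)\le\sum_{t=0}^{n-1}\log\max(\kappa,\gamma_t)\le(n+1)\int_0^1\log\max(\kappa,\gamma(s))\,ds .$$
As $\gamma(\mu)=\kappa$, the integral equals $\log\lambda$ by (3). Now (5) yields $N(n)\le e\lambda(n+1)^2n!\,\lambda^n$, and $e\lambda<23$. □

## 5. The lower bound

The preceding estimate suggests taking $|K|\approx\mu n$, with as many lines as points. We show that a random system of this shape has, with probability bounded away from zero, a regular restriction to almost all of its points.

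Since $R$ is nondecreasing, we may assume that $3$ divides $n$. Put
$$k=\lfloor\mu n/3\rfloor,\qquad m=3k,\qquad \ell=(n-m)/3 .$$
Then $\ell/n\to0.207\ldots$ and $\ell/(m+\ell)\to1-\zeta$.

A *marked system* consists of a partition $[n]=K\cup O_1\cup O_2\cup O_3$ with $|K|=m$ and $|O_d|=\ell$, together with a system whose permutations $\sigma_d$ are obtained as follows.

1. Take a derangement of $K$ with exactly $k$ cycles.
2. Add the points of $O_d$ as fixed points. Each of them is the owner of its line.
3. Insert the other $2\ell$ points one by one, each directly behind a point that is already present.

For any fixed order of insertion, each admissible $\sigma_d$ arises exactly once. Given the partition, independent uniform choices therefore produce a uniformly random marked system. All probabilities below refer to this distribution.

Let $X_1,X_2,\dots$ be independent random variables with $\Pr(X_i=j)=\zeta^j/(jg(\zeta))$ for $j\ge2$. Their mean is $3$. The local limit theorem for lattice distributions [9] gives
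$$\frac{\zeta^m}{g(\zeta)^k}\,[x^m]g(x)^k=\Pr(X_1+\dots+X_k=3k)=\Theta(k^{-1/2}). \tag{6}$$

**Lemma 5.1.** *The number $Z$ of marked systems is $(n!)^2\lambda^ne^{O(\log n)}$.*

**Proof.** There are $Q=(m!/k!)\,[x^m]g(x)^k$ derangements in Step 1. By (6) and Stirling's formula, $Q^3=(m!)^2\kappa^me^{O(\log n)}$. Thus
$$Z=\frac{n!}{m!\,(\ell!)^3}\left(Q\,\frac{(n-1)!}{(m+\ell-1)!}\right)^3=(n!)^2\,\frac{(n!)^2\,m!\,\kappa^m}{(\ell!)^3\,((m+\ell)!)^3}\,e^{O(\log n)}.$$
The logarithm of the last fraction is
$$n\Big(\mu\log(\mu\kappa)-(1-\mu)\log\tfrac{1-\mu}3-(1+2\mu)\log\tfrac{1+2\mu}3\Big)+O(\log n).$$
The bracket equals $\mu\log\kappa+A(1)-A(\mu)$, so (3) applies. □

As in Section 4, draw an arc $p\to q$ if $p\ne q$ lies on the line owned by $q$.

**Lemma 5.2.** *For large $n$, this digraph is acyclic with probability at least $1/3$. If it is acyclic, then the system $T$ determines the marking, and every linear dependence among the $\rho_p$ is supported on $K$.*

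**Proof.** Consecutive points of a directed cycle lie in different classes $O_d$. A cycle of length $j$ has $2^j+2(-1)^j$ proper 3-colourings. So there are at most $(2^j+2(-1)^j)\ell^j/j$ candidates for a directed cycle of length $j$.

A candidate requires, in each direction, that certain points join certain distinct owned lines. Insert these points first. Each of them succeeds with conditional probability at most $1/(m+\ell)$. Put $\beta=\ell/(m+\ell)$, which is at most $0.36$ for large $n$. The expected number of directed cycles is at most
$$\sum_{j\ge2}\frac{2^j+2(-1)^j}{j}\,\beta^j=-\log\big((1-2\beta)(1+\beta)^2\big)<\frac23 .$$
This proves the first statement.

In the acyclic case, order the points outside $K$ so that all arcs go forward. If a set $S$ is not contained in $K$, then its first point outside $K$ is the only point of $S$ on its own line. Hence $S$ is not the support of a dependence. It also follows that $K$ is the unique largest set that no line meets in exactly one point, so $T$ determines $K$.

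Finally, the incidence matrix between the points outside $K$ and the lines disjoint from $K$ is triangular, with the owners on the diagonal. There is thus only one bijection from these points to incident lines of this kind. So $T$ determines the owners as well. □

To bound the dependences inside $K$ we count even subsets, as in the work on random XOR equations by Dubois and Mandler [6] and Pittel and Sorkin [10]. Our distribution of line sizes differs from theirs and requires the following inequality.

**Lemma 5.3.** *Let $D(w)=g(\zeta w)/g(\zeta)$. For all real $h$,*
$$1+D(\tanh2h)\le\frac{\cosh^23h}{\cosh^32h}.$$

**Proof.** Since $D(w)\le D(|w|)$, we may assume $h\ge0$. Put $w=\tanh2h$ and $v=\sqrt{1-w^2}=1/\cosh2h$. From $2\cosh^23h=1+4\cosh^32h-3\cosh2h$ we see that the claim is
$$F(w):=1-\tfrac32v^2+\tfrac12v^3-D(w)\ge0 .$$
We have $F(0)=F(1)=0$. By (2), $D'(w)=3(1-\zeta)w/(1-\zeta w)$, and so
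$$F'(w)=3w\left(\frac{\zeta(1-w)}{1-\zeta w}-\frac v2\right).$$
On $(0,1)$ this has the same sign as $P(w)=4\zeta^2(1-w)-(1+w)(1-\zeta w)^2$. Now
$$P'(w)=-4\zeta^2+2\zeta(1+w)(1-\zeta w)-(1-\zeta w)^2\le\zeta^2(1+w)^2-4\zeta^2<0 .$$
Thus $F'$ changes sign at most once, and only from positive to negative. As $F$ vanishes at both ends, $F\ge0$. □

**Lemma 5.4.** *With probability $1-o(1)$, the vectors $\rho_p$, $p\in K$, have rank at least $m-5\log_2n$.*

**Proof.** Let $m-\nu$ be their rank over $\mathrm{GF}(2)$, which is at most their real rank. Then $2^\nu$ is the number of subsets of $K$ that meet every line in an even number of points. Hence
$$\mathbb E\,2^\nu=\sum_{s=0}^m\binom msP_s^3,$$
where $P_s$ is the probability that a given $s$-set meets every cycle of the derangement in Step 1 evenly. Counting derangements together with such a set, we get
$$\binom msP_s=\frac{[x^{m-s}y^s]\Big(\frac{g(x+y)+g(x-y)}2\Big)^k}{[x^m]g(x)^k}.$$
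The series in the numerator has nonnegative coefficients. Evaluate it at $x=\zeta(1+w)/2$ and $y=\zeta(1-w)/2$, where $|w|<1$. Together with (6) this gives, uniformly in $s$ and $w$,
$$\binom msP_s\le O(\sqrt m)\left(\frac{1+D(w)}2\right)^k\left(\frac{1+w}2\right)^{-(m-s)}\left(\frac{1-w}2\right)^{-s}. \tag{7}$$

Let $0<s<m$ and $\alpha=s/m$. Define $h$ by $1-2\alpha=\tanh3h$, and choose $w=\tanh2h$. Then
$$\frac{(1-\alpha)^2}{((1+w)/2)^3}=\frac{\alpha^2}{((1-w)/2)^3}=\frac{2\cosh^32h}{\cosh^23h}.$$
We cube (7) and use $\binom ms^{-1}\le(m+1)\alpha^s(1-\alpha)^{m-s}$ twice. By Lemma 5.3,
$$\binom msP_s^3\le O(m^{7/2})\left((1+D(w))\,\frac{\cosh^32h}{\cosh^23h}\right)^m=O(m^{7/2}).$$
The terms with $s=0$ and $s=m$ are at most $1$. So $\mathbb E\,2^\nu=O(n^{9/2})$, and Markov's inequality completes the proof. □

It remains to deal with regularity. Call a nonempty set $S$ of points *tight* if at most two lines meet $S$ in exactly one point. The support of any relation $\sum_p\xi_p\rho_p=e_L-e_{L'}$ with $L\neq L'$ is tight. A tight set has at least two points.

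**Lemma 5.5.** *With probability $1-o(1)$, there are at most $n^{2/3}$ tight sets of size at most $n^{1/13}$.*

**Proof.** We first bound the sizes of the lines. The cycle lengths in Step 1, listed in random order, are distributed as $X_1,\dots,X_k$ conditioned on having sum $m$. By (6), one of them exceeds $\log^2n$ with probability $O(k^{3/2}\zeta^{\log^2n})=o(1)$.

In Step 3, each point of $K\cup O_d$ acquires a run of inserted points behind it. The run lengths form a uniformly random composition of $2\ell$ into $m+\ell$ nonnegative parts. A given run therefore has length at least $j$ with probability at most $(2\ell/(n-1))^j\le2^{-j}$. Hence, with probability $1-o(1)$, all lines have at most $\Delta=2\log^4n$ points. Call this event $B$.

Fix a set $S$ of size $s\le n^{1/13}$ and a partition of $S$ into $b$ parts. We claim that, with probability at most $(6\Delta/n)^{s-b}$, all cycles of $\sigma_d$ have length at most $\Delta$ and each part lies within a cycle.

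Indeed, the distribution of $\sigma_d$ is invariant under a random relabelling of the points within each of the four classes $K,O_1,O_2,O_3$. Each class has at least $n/5$ points. Condition on $\sigma_d$ before the relabelling, and reveal the positions of the points of $S$ one at a time. Every point that is not the first of its part must fall into a prescribed cycle. This has conditional probability at most $\Delta/(n/5-s)\le6\Delta/n$, which proves the claim.

A tight set of size $s$ meets at most $3s/2+1$ lines, and there are at most $s^{3s}$ triples of partitions of it. The three permutations are independent. So the expected number of tight $s$-sets, counted only when $B$ holds, is at most
$$n^ss^{3s}\left(\frac{6\Delta}n\right)^{3s/2-1}\le n\left(\frac{s^3(6\Delta)^{3/2}}{\sqrt n}\right)^s\le n^{1-s/4}$$
for large $n$. The sum over $s\ge2$ is $O(\sqrt n)$, and Markov's inequality applies. □

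**Proof of the lower bound in Theorem 3.1.** For large $n$, at least $Z/4$ marked systems are acyclic and have the properties in Lemmas 5.4 and 5.5. By Lemma 5.2 their underlying systems are distinct. Let $T$ be one of them. We delete points in three rounds.

First, by Lemmas 5.2 and 5.4, deleting at most $5\log_2n$ points leaves linearly independent vectors $\rho_p$. Every vector $e_L-e_{L'}$ in their span, with $L\ne L'$ of the same direction, now has a unique representation. There are at most $3n^2$ such vectors, and the supports of their representations are tight in $T$.

Second, delete one point from each support of size at most $n^{1/13}$. This removes at most $n^{2/3}$ points.

Third, consider the larger supports. A sample of $\lceil3n^{12/13}\log n\rceil$ independent random points misses a given one with probability at most $n^{-3}$. Some sample therefore meets all of them, and we delete it.

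No representation survives, so the remaining system is regular. By deleting further points we may assume that exactly $\delta=\lfloor4n^{12/13}\log n\rfloor$ points have been removed.

There are at most $n^\delta$ choices for the deleted set and at most $n^{3\delta}$ ways of inserting it again. Lemma 3.2 now gives
$$Z/4\le n^{4\delta}R(n-\delta)\le n^{4\delta}\,n!\,N(n),$$
and Lemma 5.1 completes the proof. □

## 6. Tests on a bounded number of triples

Any subset of an assignment becomes an assignment of smaller size when its indices are replaced by their ranks. By Theorem 2.1(iii), this operation preserves relevance. Let $N_r(n)$ be the number of assignments in which all subsets of at most $r$ triples are relevant. For $r=2$ this is the condition on pairs from the introduction. A comparison of the next bound with Theorem 3.1 shows that no fixed $r$ gives the right order of magnitude.

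**Theorem 6.1.** *For every fixed $r\ge2$ we have $N_r(n)\ge n!\,n^{n/r}e^{-O(n)}$.*

**Proof.** Let $n$ be large, $q=\lceil2^{r+4}n^{1-1/r}\rceil$ and $\Delta=\lceil12n/q\rceil\le n^{1/r}$. Consider the grid of points $(x,y,-x-y)$ with $x,y\in[q]$. A *grid line* is obtained by fixing one coordinate. There are fewer than $4q$ grid lines, each with at most $q$ points.

We choose grid points $P_1,\dots,P_n$ successively under two conditions. No line may contain more than $\Delta$ chosen points, and the point–line incidence graph may have no cycle through at most $r$ chosen points.

At each step at most $3n/\Delta\le q/4$ lines are full, and they exclude at most $q^2/4$ points. The number of pairs of lines joined by a path through at most $r-1$ chosen points is at most $4q\cdot2(2\Delta)^{r-1}\le q^2/4$. Each such pair excludes at most one point. So there are at least $(q^2/2)^n$ admissible sequences.

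Given a sequence, order $[n]$ by each of the three coordinates and break ties arbitrarily. Each direction has at most $2q$ lines, so this can be done in at least $(n!/(2q)^n)^3$ ways. Conversely, the first two coordinates are monotone along the first two orders. A triple of orders thus arises from at most $\binom{n+q}{q}^2=e^{O(n)}$ sequences. We obtain at least $n^{3n}q^{-n}e^{-O(n)}$ triples of orders, and hence at least $n!\,n^{n/r}e^{-O(n)}$ assignments.

It remains to check a set $S$ of at most $r$ chosen points. Its incidence graph is a forest, so every nonempty subset of $S$ has a point that is alone on one of its lines. The incidence vectors of $S$ are therefore independent. Let $\eta^d_p$ be the rank of $p$ in the $d$th order, and let $L_d(p)$ be its line of direction $d$. By independence there are numbers $t_L$ with
$$\sum_{d=1}^3\big(\eta^d_p+t_{L_d(p)}\big)=0\qquad(p\in S).$$
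Add $\varepsilon(\eta^d_p+t_{L_d(p)})$ to the $d$th coordinate of $P_p$. For small $\varepsilon>0$, the resulting points have coordinate sum zero and realize the three orders on $S$. By Theorem 2.1, the corresponding subset of the assignment is relevant. □

## 7. Conclusion

We have determined how much of the decomposable minimization problem can be settled from the order of the data alone. For single cost coefficients, the rule of [5] is best possible. For whole solutions, exactly those described by Theorem 2.1 must be kept. There are $n!\,(8.2369\ldots+o(1))^n$ of them, and tests on boundedly many triples do not come close to this number.

Two questions remain open. The first is whether the gap between the bounds in Theorem 3.1 can be reduced to a polynomial factor. The second concerns products of more than three sequences. The proof of Theorem 2.1 carries over to that case, but we have not determined the corresponding growth constants.
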